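# The Exact Price of Free Jacobians for Inversion of Densely Observed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

If an ODE is linear in its $n$ parameters, each forward solve yields an estimate of the Jacobian of the forward map at almost no cost (Kersting et al., 2020). We determine how accurate such an estimate can be. For systems of unrestricted state dimension with Lipschitz constant $L$ on $[0,T]$, the minimax relative $L^2$ error is the root $s\in(0,1)$ of
$$LT=s\operatorname{arccot}s+\operatorname{artanh}s^2 .$$
An explicit reweighting of the existing evaluations attains it, and $n-2$ further forward solves cannot improve it. The same constant governs inference without adjoints from dense observations of the full state. In a local asymptotic regime with $n\to\infty$ and $k\to\infty$ solves, $k/n\to\alpha\le1$, the minimax risk is $\alpha+(1-\alpha)/(1-s^2)$ times that of an efficient estimator. Posterior sampling in this regime needs at least $(s^2-o(1))n$ solves in the worst case.

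## 1 Introduction

Fitting an ordinary differential equation (ODE) to data is much easier when the derivatives of its solution with respect to the parameters are available. Finite differences cost one forward solve per parameter. Adjoint methods are cheaper, but they need products with the transposed Jacobian of the vector field, which a simulator may not provide.

Kersting et al. (2020) found a third option for vector fields that are linear in the parameters. Their estimator $J=KY$ multiplies a precomputed *kernel prefactor* $K$ with an *evaluation factor* $Y$, which collects values that the solver has already computed. It performs well in their experiments, yet their error bound has an unspecified constant and does not vanish with the step size. They raise the possibility that the missing sensitivity term could be estimated with little overhead.

We settle this in the worst case. The key observation is that one scalar Riccati equation produces both the best prefactor and a family of ODEs on which nothing does better. In that family, a visible part of the state drives a second part through a hidden rotation.

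**Contributions** *Firstly*, we compute the minimax relative $L^2$ error $s$ of Jacobian estimation under a norm bound on the linearized dynamics (Theorem 1). A new estimator $J_\star$ attains it from one solve. The minimax error stays at $s$ for up to $n-2$ further solves. *Secondly*, for dense observations of the full state, we find the exact asymptotic trade-off between the number of solves and the local minimax risk (Theorem 3). In the same regime we prove a lower bound for sampling that is linear in $n$ (Theorem 4). The lower bounds hold for all adaptive, randomized algorithms in the query model below, and use state dimension $2n-1$.

## 2 Problem Setting

Let $F=[f_1,\dots,f_n]$ with $f_j:\mathbb R^d\to\mathbb R^d$, and let $x_\theta$ solve
$$\dot x=f(x,\theta):=F(x)\theta,\qquad x(0)=x_0,\qquad t\in[0,T].$$

**Assumption 1.** Each $f_j$ has a bounded, Lipschitz continuous derivative.

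We write $|\cdot|$ for the Euclidean and spectral norms and $\|\cdot\|$ for the $L^2(0,T)$ norm. Fix a reference parameter $\theta^0$ and put
$$Y(t):=F(x_{\theta^0}(t)),\qquad A(t):=\partial_xf(x_{\theta^0}(t),\theta^0).$$
The true Jacobian $D(t)=\partial_\theta x_\theta(t)|_{\theta^0}$ solves
$$\dot D=AD+Y,\qquad D(0)=0. \tag{1}$$
We regard $D$ as a linear map from $\mathbb R^n$ to $L^2$. Fix $L>0$ and $c\ge0$.

**Assumption 2.** $|A(t)+cI|\le L$ on $[0,T]$, and $D$ is injective.

The case $c=0$ is a Lipschitz bound, and $c>0$ expresses known damping. Let $\mathcal F_n$ be the class of all systems $(F,x_0,\theta^0)$, of any dimension $d$, that satisfy both assumptions.

An algorithm knows $n,d,x_0,\theta^0,L,c,T$ and receives $x_{\theta^0}$ and $Y$ for free. It learns more about $F$ only through *queries*. One query is any one of the following:

1. a forward solve at any $\theta$, which returns the functions $x_\theta$ and $F(x_\theta)$;
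2. a tangent solve in any direction $v$, which returns the function $Dv$;
3. an evaluation of $F$ at any point.

Answers are exact. Algorithms are measurable, may be adaptive and randomized, and have unlimited computing power.

The *relative error* $\operatorname{err}(\hat J)$ of a Jacobian estimate is the smallest constant such that
$$\|(\hat J-D)v\|\le\operatorname{err}(\hat J)\,\|Dv\|\quad\text{for all }v\in\mathbb R^n .$$
It is invariant under linear reparametrization, and the estimate $\hat J=0$ has error one.

In this notation, the estimator of Kersting et al. is a quadrature rule for
$$J(t)=\int_0^tY(t')\,dt' . \tag{2}$$
Their printed formulas subtract $F(x_0)$ from the evaluations and do not add back $tF(x_0)$, which gives $J=0$ for $\dot x=\theta$. We restore this term and take (2) as the definition of $J$.

## 3 The Optimal Kernel Prefactor

### 3.1 The Constant

For $0<s<\bar s:=\min\{1,L/c\}$, with $\bar s=1$ if $c=0$, define
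$$H_s(p):=\begin{cases}1-s^2+2(L-c)p,&0\le Lp\le s^2,\\[2pt] 1-2cp+L^2p^2/s^2,&Lp\ge s^2.\end{cases}$$
From now on, $s$ is the unique solution (Lemma 5) of
$$\int_0^\infty\frac{dp}{H_s(p)}=T,\qquad\text{and}\qquad\gamma:=\frac1{1-s^2}. \tag{3}$$
Three cases illustrate its behaviour.

- **No damping ($c=0$).** Equation (3) reads $LT=\operatorname{artanh}s^2+s\operatorname{arccot}s$. Hence $s=2LT/\pi+O((LT)^4)$ for small $LT$, and $\gamma\sim\frac12e^{2LT-\pi/2}$ for large $LT$.
- **Critical damping ($c=L$).** It reads $LT=\gamma-1+\frac\pi2\sqrt{\gamma-1}$, so $\gamma\sim LT$ for large $LT$.
- **Strong damping ($c>L$).** Here $\gamma$ increases to $c^2/(c^2-L^2)$ as $T\to\infty$.

### 3.2 The Estimator

Define $p(t)$ for $t\in(0,T]$ by $\int_{p(t)}^\infty dq/H_s(q)=t$. Thus
$$\dot p=-H_s(p),\qquad p(0+)=\infty,\qquad p(T)=0 .$$
With the *forgetting rate* $\lambda:=\max\{0,\,s^2/p-L\}$, we set
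$$J_\star(t):=\int_0^tK_\star(t,t')\,Y(t')\,dt',\qquad K_\star(t,t'):=\exp\Big(-\int_{t'}^t(c+\lambda)\Big).$$
Equivalently,
$$\dot J_\star=-(c+\lambda)J_\star+Y,\qquad J_\star(0)=0. \tag{4}$$
The prefactor $K_\star$ is scalar and depends only on $L,c,T$. For $c=0$, $J_\star$ agrees with $J$ up to time $s\operatorname{arccot}(s)/L$, and afterwards it discounts old evaluations.

## 4 Bounds on Approximation Error

**Theorem 1.** Let $n\ge2$.

(a) Every system in $\mathcal F_n$ satisfies $\operatorname{err}(J_\star)\le s$.

(b) Every estimator $\hat J$ that uses at most $n-2$ queries satisfies $\sup_{\mathcal F_n}\mathbb E\operatorname{err}(\hat J)\ge s$.

(c) With $n-1$ tangent solves, $D$ can be computed exactly.

*Proof.* See Supplement B. ∎

The next result compares $J$ with the optimum. It also shows why we measure the error on the whole interval.

**Proposition 2.** Let $n\ge2$.

(a) If $c=0$, then $\operatorname{err}(J)\le2LT/\pi$ on $\mathcal F_n$. This constant is sharp already for $n=d=2$.

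(b) Fix times $0<t_1<\dots<t_M\le T$, and replace $\|y\|^2$ by $\sum_i|y(t_i)|^2$ in the definition of the error. Then, for every $L>0$, the minimax error with at most $n-2$ queries equals one.

*Proof.* See Supplement B. ∎

Thus $J$ is nearly optimal on short horizons. For $LT>\pi/2$ its worst-case error exceeds that of the zero estimate, whereas the error of $J_\star$ is always below one. For $c=0$ the rounded values are:

| $LT$ | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|
| worst-case error of $J$ | 0.318 | 0.64 | 1.27 | 1.91 |
| minimax error $s$ | 0.316 | 0.60 | 0.92 | 0.99 |
| risk factor $\gamma$ | 1.11 | 1.57 | 6.5 | 43 |

## 5 Limits of Estimation and Sampling

We now observe the full state at $t_i=iT/M$, $i=1,\dots,M$, with independent $\mathcal N(0,\sigma^2I)$ noise of known variance. Let $\mathbf z$ be the stacked data. Other bold symbols denote functions stacked over these times.

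### 5.1 Algorithm

The following method spends $j$ queries on exact directions and at most $\ell$ on Newton steps.

**Algorithm 1.**

1. Compute $J_\star$ from (4).
2. Let $E$ be the span of the first $j$ coordinate vectors. Obtain $D$ on $E$ by $j$ tangent solves.
3. Let $E'=\{v:J_\star v\perp DE\}$. Define $G(e+e'):=De+\gamma J_\star e'$ for $e\in E$, $e'\in E'$.
4. For $i=0,\dots,\ell-1$, let $\theta^{i+1}$ be the projection of $\theta^i+\mathbf G^+(\mathbf z-\mathbf x_{\theta^i})$ onto the unit ball around $\theta^0$.
5. Return $\theta^\ell$.

Here $\mathbf G^+$ is the pseudo-inverse, and Supplement C shows that $\mathbb R^n=E\oplus E'$. For $j=0$, the update is the Newton step of Kersting et al. with $J_\star$ in place of $J$, frozen at $\theta^0$, and with step size $1-s^2$.

### 5.2 Estimation

Put $\varepsilon^2:=\sigma^2T/M$. The Fisher information at $\theta^0$ is asymptotic to $D^*D/\varepsilon^2$. We define the local minimax risk
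$$R(n,k,r):=\inf_{\hat\theta}\ \sup_{\mathcal F_n}\ \limsup_{M\to\infty}\ \sup_{\|D(\theta^*-\theta^0)\|^2\le rn\varepsilon^2}\ \frac{\mathbb E\|D(\hat\theta-\theta^*)\|^2}{n\varepsilon^2}.$$
The data are generated by $\theta^*$, and the infimum is over algorithms that see $\mathbf z$ and make at most $k$ queries. The normalization gives risk one to an efficient estimator. The radius $r$ measures the quality of the starting point $\theta^0$.

**Theorem 3.** If $k_n\to\infty$ and $k_n/n\to\alpha\in[0,1]$, then
$$\lim_{r\to\infty}\ \limsup_{n\to\infty}\ \big|R(n,k_n,r)-\alpha-(1-\alpha)\gamma\big|=0 .$$
Moreover, for all $n$, $0\le j\le n$, $\ell\ge1$ and $r>0$, Algorithm 1 shows that
$$\sqrt{R(n,j+\ell,r)}\le\sqrt{\tfrac jn+\big(1-\tfrac jn\big)\gamma}+\frac{1+s}{1-s}\,s^\ell\big(\sqrt r+\sqrt\gamma\big). \tag{5}$$

*Proof.* See Supplement C. ∎

A number of solves that does not depend on $n$ or $d$ therefore brings the risk arbitrarily close to $\gamma$. Beyond that point, removing a given fraction of the excess risk takes the same fraction of the $n$ solves that finite differences would use.

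### 5.3 Sampling

**Theorem 4.** Let $0\le\alpha<s^2$. There is a $\nu>0$ with the following property. Give $\theta$ the prior $\mathcal N\big(\theta^0,\nu\varepsilon^2\operatorname{diag}(0,1,\dots,1)\big)$. Then every sampler that outputs $\hat\theta$ after at most $\alpha n$ queries satisfies
$$\lim_{n\to\infty}\ \liminf_{M\to\infty}\ \sup_{\mathcal F_n}\ \mathbb E\,d_{\mathrm{TV}}\big(\operatorname{law}(\hat\theta\mid\mathbf z),\operatorname{law}(\theta\mid\mathbf z)\big)=1,$$
where the expectation is over data drawn from the prior predictive distribution.

*Proof.* See Supplement D. ∎

This covers Langevin and Hamiltonian samplers driven by $J$ or $J_\star$, with burn-in counted. The posteriors in the proof are asymptotically isotropic Gaussians in the free parameters, and one exact gradient would determine them. The difficulty comes entirely from the missing adjoint.

### 5.4 Computational Cost and Scope

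The constant $s$ and the rate $\lambda$ are computed once. On a grid of $N$ steps, (4) is a recursion of cost $O(Ndn)$, which is the size of the evaluation factor.

Our upper bounds assume exact solves, and (5) does not count the cost of finding $\theta^0$. The lower bounds also hold if forward solves use an explicit Runge–Kutta method or the ODE filter of Kersting et al., at any step size (Lemma 7). A method that evaluates $F$ at a new off-trajectory point in every time step is charged one query per point.

## 6 Related and Future Work

**ODE filtering** The closest work is Kersting et al. (2020), from which we take the model class and the idea of reusing $Y$. Their Theorem 2 bounds the error by an unspecified multiple of the sensitivity plus the step size, and they give no lower bound. Tronarp et al. (2022) obtain derivatives of a filtering likelihood by automatic differentiation, which requires more access to $f$ than our queries provide.

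**Approximate sensitivities** Eriksson et al. (2021) truncate the Peano–Baker series for (1), using $\partial_xf$. Newey and Whitehead (2026) justify an approximation that uses only $\partial_\theta f$ for strongly nudged systems, a regime analogous to $c\gg L$. Both analyze particular approximations. We know of no earlier determination of the optimal error.

**Transpose-free linear algebra** Boullé et al. (2024) and Halikias et al. (2026) prove limitations of forward-only access to a matrix, the latter including least squares. Dereziński et al. (2026) show that solving an orthogonal $n\times n$ system takes $\Omega(n)$ forward products. We borrow their idea of hiding a Haar matrix, and Lemma 8(i) is their hidden Haar theorem. In their problem the whole matrix is hidden. Here the evaluation factor reveals part of it, and the new task is to find exactly how much an ODE can hide and what this costs statistically.

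**Control and statistics** The proof of Theorem 1(a) is a storage-function argument in the sense of Willems (1972), as used for the bounded real lemma. The fixed point of Algorithm 1 solves an estimating equation (Godambe, 1960), and the local risk follows Hájek (1972). With exact sensitivities, one correction step already gives an efficient estimator (Dattner and Gugushvili, 2018), which corresponds to $\alpha=1$.

### Future Work

Our results concern the worst case. Systems with $d\ll n$, or with known sparsity, may admit better trade-offs. We also do not know whether the constant $s^2$ in Theorem 4 is optimal, and we have not tested $J_\star$ numerically.

## 7 Concluding Remarks

In worst-case relative $L^2$ error, the free Jacobian can be improved by changing its prefactor, down to the constant $s$ of (3). Any further improvement needs as many queries as the exact Jacobian. For dense, full observations and many parameters, forgoing the adjoint with a sublinear but growing budget multiplies the local minimax risk by $1/(1-s^2)$.

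## A Preliminary Lemmas

### A.1 The Riccati Equation

**Lemma 5.** Equation (3) has a unique solution $s\in(0,\bar s)$, which increases to $\bar s$ as $T\to\infty$. As $t\to0$,
$$L^2p(t)/s^2=1/t+O(1). \tag{6}$$
The function $J_\star$ is continuous on $[0,T]$, with $J_\star(T)=0$.

*Proof.* For $Lp\ge s^2$,
$$H_s(p)=(Lp/s-cs/L)^2+1-c^2s^2/L^2>0 .$$
On $[0,s^2/L]$, $H_s$ is affine and positive at both endpoints. The integral in (3) is therefore finite. The two branches agree where they meet and are strictly decreasing in $s$, so the integral is continuous and strictly increasing in $s$.

As $s\to0$, the integral tends to zero by dominated convergence. As $s\to\bar s$, $H_s$ decreases to a nonnegative, locally Lipschitz function with a zero. The zero is at $p=0$ if $c\le L$, and at $p=1/c$ otherwise. By monotone convergence the integral tends to infinity. This proves the first claim.

Integrating $1/H_s(q)=s^2/(L^2q^2)+O(q^{-3})$ gives $t=s^2/(L^2p)+O(p^{-2})$, and (6) follows.

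Near $T$ we have $p(t)\sim(1-s^2)(T-t)$, so $\int^T\lambda=\infty$. Since $0\le K_\star\le1$, dominated convergence gives $J_\star(t)\to0$ as $t\to T$. ∎

### A.2 The Hard Systems

A *profile* consists of smooth real functions $a,b,g_1,g_2$ on $[0,T]$, with $g_2\not\equiv0$, such that
$$a^2+b^2<L^2,\quad \dot g_2=(a-c)g_2+bg_1,\quad g_1(0)=g_2(0)=0,\quad\|g_1\|^2+\|g_2\|^2=1 .$$
Necessarily $g_1\not\equiv0$.

**Lemma 6.** There is a sequence of profiles with $\|g_2\|\to s$.

*Proof.* Let $\omega:=\min\{1,s^2/(Lp)\}$ and first take
$$a=L\omega,\qquad b=L\sqrt{1-\omega^2},$$
$$g_2(t)=t\exp\int_0^t\Big(\frac L{\omega(t')}-c-\frac1{t'}\Big)dt',\qquad g_1=\frac{\sqrt{1-\omega^2}}{\omega}\,g_2 .$$
By (6), the integrand and $g_1$ are bounded. We have $a^2+b^2=L^2$, $g_1^2+g_2^2=g_2^2/\omega^2$ and
$$\dot g_2=(L/\omega-c)g_2=(a-c)g_2+bg_1 .$$
On both branches of $H_s$, substitution gives $-H_s(p)+2p(L/\omega-c)=s^2/\omega^2-1$. Hence
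$$\frac{d}{dt}(pg_2^2)=s^2(g_1^2+g_2^2)-g_2^2 .$$
The function $pg_2^2$ tends to zero at both ends of the interval, so $\|g_2\|^2=s^2(\|g_1\|^2+\|g_2\|^2)$.

Now multiply $(a,b)$ by a factor slightly below one, extend by zero and mollify. Approximate $g_1$ in $L^2$ by smooth functions supported in $(0,T)$. The corresponding solutions
$$g_2(t)=\int_0^te^{\int_{t'}^t(a-c)}\,b(t')g_1(t')\,dt'$$
converge uniformly to the original $g_2$. Normalizing $(g_1,g_2)$ completes the proof. ∎

Fix a profile and put $m:=n-1$. Let $\tau_0$ solve $\dot\tau_0=1-c\tau_0$ with $\tau_0(0)=0$. Since $\dot\tau_0>0$, there are smooth, compactly supported functions $\tilde a,\tilde b,\varphi$ with $\sup(\tilde a^2+\tilde b^2)<L^2$ and
$$\tilde a\circ\tau_0=a,\qquad\tilde b\circ\tau_0=b,\qquad\varphi\circ\tau_0=\dot g_1+cg_1\quad\text{on }[0,T].$$
For $y\in\mathbb R^m$ let $\chi(y)=\psi(|y|)\,y/|y|$. Here $\psi$ is smooth, equals the identity near zero, satisfies $0\le\psi'\le1$, and is eventually constant.

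Write $x=(\tau,y_1,y_2)\in\mathbb R^{1+2m}$ and $\theta=(\theta_1,\vartheta)\in\mathbb R^{1+m}$. For an orthogonal matrix $U\in O(m)$, the system $f^U$ is
$$\begin{aligned}\dot\tau&=\theta_1(1-c\tau),\\ \dot y_1&=-\theta_1cy_1+\varphi(\tau)\vartheta,\\ \dot y_2&=\theta_1\big(-cy_2+\tilde a(\tau)\chi(y_2)+\tilde b(\tau)U\chi(y_1)\big),\end{aligned}$$
with $x_0=0$ and $\theta^0=(1,0)$.

**Lemma 7.** (i) The system $f^U$ belongs to $\mathcal F_n$. There is a $\delta_0>0$, independent of $U$, such that
$$x_{(1,\vartheta)}=(\tau_0,\ g_1\vartheta,\ g_2U\vartheta)\quad\text{for }|\vartheta|\le\delta_0. \tag{7}$$
Moreover, $D(v_1,v)=(v_1t\dot\tau_0,\ g_1v,\ g_2Uv)$. In particular, $\|D(v_1,v)\|\ge|v|$, with equality if $v_1=0$.

(ii) The free information does not depend on $U$, and every query can be answered from one product of $U$ with a vector.

*Proof.* (i) The vector field is linear in $\theta$, and its coefficient fields have bounded first and second derivatives. For small $\vartheta$, the curve (7) stays where $\chi$ is the identity, and it solves the ODE by substitution. Also $x_{(\theta_1,0)}(t)=(\tau_0(\theta_1t),0,0)$. This gives the formula for $D$, which is injective.

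Along the reference solution, the only nonzero block row of $A+cI$ is $(0,\ bU,\ aI)$. Its norm is $\sqrt{a^2+b^2}<L$. If $\sup\psi$ is small enough, $|\partial_xf(x,\theta^0)+cI|\le L$ even holds for all $x$, because the derivatives of $\tilde a,\tilde b$ add at most $\sup\psi\cdot\sup(|\tilde a'|+|\tilde b'|)$.

(ii) The matrix $U$ enters only through $U\chi(y_1)$, which vanishes on the reference solution. A point evaluation needs $Uy_1$, and a tangent solve needs $Uv$. In a forward solve, $(\tau,y_1)$ does not depend on $U$, and $y_1(t)$ is a multiple of $\vartheta$. So $U\vartheta$ determines the whole answer. The same is true for explicit Runge–Kutta methods and for the filter of Kersting et al., whose evaluation points are scalar linear combinations of earlier values of $f$. ∎

### A.3 Products with a Haar Matrix

Let $U$ be Haar distributed on $O(m)$, and let $w\sim\mathcal N(0,I_m)$ be independent of it. A randomized algorithm receives $Uw$ and adaptively requests at most $q\le m$ products with $U$. By Gram–Schmidt and padding, we may assume that it requests exactly $q$ orthonormal vectors, the columns of $Q$. Put $P=QQ^\top$. The *transcript* consists of the random seed, $Uw$ and all answers.

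**Lemma 8.** (i) Given the transcript, $U$ is uniform on the orthogonal matrices with the observed value of $UQ$.

(ii) The transcript determines $Pw$, and $|Pw|^2\sim\chi^2_q$. The conditional law of $(I-P)w$ is invariant under the orthogonal group of $\operatorname{range}(Q)^\perp$.

*Proof.* By rotation invariance, $Uw$ is a standard Gaussian vector independent of $U$. Condition on it and on the seed. Suppose that (i) holds after some number of requests. The next requested vector is then fixed, and its image is uniform on the unit sphere orthogonal to the earlier answers. Given that image, $U$ is uniform on the smaller coset. This proves (i) by induction.

The same induction shows that $UQ$ is a uniform orthonormal frame independent of $Uw$. Hence $Q^\top w=(UQ)^\top Uw$ is known from the transcript and has law $\mathcal N(0,I_q)$.

Finally, let $O$ be orthogonal with $OQ=Q$. Replacing $U$ by $UO$ preserves the conditional law and turns $w=U^\top(Uw)$ into $O^\top w$. ∎

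## B Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* (a) Fix $v$, and put $y=Dv$ and $e=(D-J_\star)v$. By (1) and (4),
$$\dot e=-(c+\lambda)e+\big(A+(c+\lambda)I\big)y,\qquad|A+(c+\lambda)I|\le L+\lambda .$$
On $(0,T)$ it follows that
$$\begin{aligned}\frac d{dt}\big(p|e|^2\big)&\le-\big(H_s(p)+2(c+\lambda)p\big)|e|^2+2p(L+\lambda)|e||y|\\ &\le\Big(-H_s(p)-2(c+\lambda)p+\frac{p^2(L+\lambda)^2}{s^2}\Big)|e|^2+s^2|y|^2 .\end{aligned}$$
The bracket equals $-1$. If $Lp\ge s^2$, this is immediate from $\lambda=0$. Otherwise $p(L+\lambda)=s^2$, and the bracket is
$$-1+s^2-2(L-c)p-2cp-2(s^2-Lp)+s^2=-1 .$$
As $t\to0$ we have $e=O(t)$ and $p=O(1/t)$, so $p|e|^2\to0$. As $t\to T$, $e$ is bounded and $p\to0$. Integration yields $\|e\|^2\le s^2\|y\|^2$.

(b) Run the estimator on $f^U$ with $U$ Haar distributed. By Lemma 7, it can be simulated with $n-2=m-1$ products. Choose from the transcript a unit vector $v$ orthogonal to the requested vectors. By Lemma 8(i), the conditional law of $Uv$ is symmetric. The function $\hat J(0,v)$ is determined by the transcript; call its last block $\hat y$. The triangle inequality gives
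$$\mathbb E\|(\hat J-D)(0,v)\|\ge\tfrac12\mathbb E\big[\|\hat y-g_2Uv\|+\|\hat y+g_2Uv\|\big]\ge\|g_2\| .$$
Therefore
$$\sup_U\mathbb E\operatorname{err}(\hat J)\ge\frac{\|g_2\|}{(\|g_1\|^2+\|g_2\|^2)^{1/2}}, \tag{8}$$
and Lemma 6 concludes the proof.

(c) If $\theta^0=0$, then $A=0$ and $D=J$. Otherwise, differentiating $x_{\rho\theta^0}(t)=x_{\theta^0}(\rho t)$ at $\rho=1$ gives $D(t)\theta^0=tY(t)\theta^0$. Only $n-1$ directions remain. ∎

*Proof of Proposition 2.* (a) The function $e=(D-J)v$ satisfies $e(0)=0$ and $\dot e=ADv$. Wirtinger's inequality, $\|e\|\le(2T/\pi)\|\dot e\|$ for $e(0)=0$, gives the bound.

For sharpness, take a smooth $g\not\equiv0$ with $g(0)=0$, and a smooth, compactly supported $\varphi$ equal to $\dot g-Lg$ on $[0,T]$. Consider
$$\dot\tau=\theta_1,\qquad\dot y=\theta_1Ly+\theta_2\varphi(\tau),\qquad x_0=0,\qquad\theta^0=(1,0).$$
Then $A=\operatorname{diag}(0,L)$ and $D=\operatorname{diag}(t,g)$, while $D-J=\operatorname{diag}(0,L\int_0^tg)$. Let $g\to\cos(\pi t/2T)$ in $L^2$.

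(b) The estimate $0$ has error at most one. For the converse, take $a=0$, $b=L/2$, and a nonnegative bump $g_1$ supported in $(0,t_1)$, normalized to give a profile. Then $g_1(t_i)=0<g_2(t_i)$ for all $i$. The derivation of (8) applies to the discrete seminorm, and its right-hand side now equals one. ∎

## C Proof of Theorem 3

### C.1 Upper Bound

**The operator $G$.** If $v\in E\cap E'$, then $J_\star v\perp Dv$, so $\|(J_\star-D)v\|\ge\|Dv\|$. Theorem 1(a) forces $v=0$. Since $\dim E'\ge n-j$, we get $\mathbb R^n=E\oplus E'$.

In any Hilbert space, expanding the squares shows that
$$\|\gamma y'-y\|^2-s^2\|\gamma y'\|^2=\gamma\big(\|y'-y\|^2-s^2\|y\|^2\big). \tag{9}$$
Hence $\|(\gamma J_\star-D)e'\|\le s\|\gamma J_\star e'\|$. For $v=e+e'$ we have $(G-D)v=(\gamma J_\star-D)e'$, and $\|Gv\|\ge\|\gamma J_\star e'\|$ by orthogonality. This gives the first of the following bounds, and (9) gives the second:
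$$\|(G-D)v\|\le s\|Gv\|,\qquad\|(G/\gamma-D)v\|\le s\|Dv\|. \tag{10}$$
In particular, $(1-s)\|Gv\|\le\|Dv\|\le(1+s)\|Gv\|$, so $G$ is injective. Let $\Pi$ be the orthogonal projector onto its range. The second bound in (10) implies
$$\|Dv\|^2\le\gamma\|\Pi Dv\|^2. \tag{11}$$

**The limit $M\to\infty$.** Fix the system and put $\delta_M^i=(\theta^i-\theta_M^*)/\varepsilon$. Choose a subsequence and true parameters $\theta_M^*$ along which the risk tends to its limit superior and $\delta_M^0$ converges to some $\delta^0$. Then $\|D\delta^0\|^2\le rn$.

Since $G$ and $D$ are continuous, convergence of Riemann sums gives three facts:

- $\mathbf G^+\mathbf D\to(G^*G)^{-1}G^*D$.
- The maps $y\mapsto\mathbf G^+\mathbf y$ from $C[0,T]$ to $\mathbb R^n$ are uniformly bounded for large $M$.
- The vector $\eta_M=\mathbf G^+(\mathbf z-\mathbf x_{\theta_M^*})/\varepsilon$ is centered Gaussian, with covariance $(\frac TM\mathbf G^\top\mathbf G)^{-1}\to(G^*G)^{-1}$.

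By Assumption 1, $\theta\mapsto x_\theta$ is continuously differentiable into $C[0,T]$, and so it is Lipschitz on the unit ball around $\theta^0$. This ball contains $\theta_M^*$ for large $M$, and projection onto it is nonexpansive. Thus $|\delta_M^{i+1}|\le C|\delta_M^i|+|\eta_M|$, with $C$ independent of $M$. The fourth moments of $\delta_M^0,\dots,\delta_M^\ell$ are therefore bounded.

Consequently, the projection is inactive with probability tending to one, and $(x_{\theta^i}-x_{\theta_M^*})/\varepsilon-D\delta_M^i\to0$ in probability in $C[0,T]$. By induction, the iterates converge in law, together with their second moments, to the solution of
$$G\delta^{i+1}=G\delta^i-\Pi D\delta^i+\xi .$$
Here $\xi$ is a single standard Gaussian vector on the range of $G$.

**The limit recursion.** By (11), there is a unique $\delta^\infty$ with $\Pi D\delta^\infty=\xi$. Then
$$G(\delta^{i+1}-\delta^\infty)=\Pi(G-D)(\delta^i-\delta^\infty),$$
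and (10) yields
$$\|D(\delta^\ell-\delta^\infty)\|\le\frac{1+s}{1-s}\,s^\ell\,\|D(\delta^0-\delta^\infty)\| .$$
The map $\xi\mapsto D\delta^\infty$ has norm at most $\sqrt\gamma$ by (11). It is the identity on the $j$-dimensional subspace $DE$. Summing over an orthonormal basis adapted to this subspace gives
$$\mathbb E\|D\delta^\infty\|^2\le j+(n-j)\gamma\le n\gamma .$$
Minkowski's inequality now proves (5). The choice $\ell=\lfloor\sqrt{k_n}\rfloor$, $j=\min\{n,k_n-\ell\}$ gives
$$\limsup_{n\to\infty}R(n,k_n,r)\le\alpha+(1-\alpha)\gamma\quad\text{for every }r .$$

### C.2 Reduction to Products with $U$

Fix a profile and $\nu>0$. Let $U$ be Haar distributed, and let $\theta=(1,\varepsilon u)$ with an independent $u\sim\mathcal N(0,\nu I_m)$. In the *linear model*, the data are generated from the right-hand side of (7), whatever the size of $u$. Queries are still answered by $f^U$. The linear and the true model agree when $|\varepsilon u|\le\delta_0$.

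For $l=1,2$, put $\iota_l=\frac TM\sum_ig_l(t_i)^2$, which tends to $\|g_l\|^2>0$. Take $M$ large enough that both are positive, and define
$$\nu_1=(\nu^{-1}+\iota_1)^{-1},\qquad\nu_2=(\nu^{-1}+\iota_1+\iota_2)^{-1}.$$
Regressing the $y_l$-block of the data on $\varepsilon g_l$ gives a statistic $\zeta_l$. We define two functions of $(U,\mathbf z)$:
$$\mu=\nu_1\iota_1\zeta_1,\qquad w=\nu_2\iota_2(U^\top\zeta_2-\mu).$$

**Lemma 9.** In the linear model, $u=\mu+w+\rho$, where $\mu,w,\rho,U$ are independent and
$$w\sim\mathcal N(0,(\nu_1-\nu_2)I),\qquad\rho\sim\mathcal N(0,\nu_2I).$$
An algorithm that sees $\mathbf z$ and makes $k$ queries can be simulated by one that sees $Uw$ and requests $k+1$ products with $U$. The seed of the simulation includes $\mu$ and is independent of $(U,w,\rho)$.

*Proof.* We have
$$\zeta_1=u+\xi_1/\sqrt{\iota_1},\qquad\zeta_2=Uu+\xi_2/\sqrt{\iota_2},$$
with independent standard Gaussian vectors $\xi_1,\xi_2$. The regression residuals and the observations of $\tau$ are independent of $(U,u,\xi_1,\xi_2)$.

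The triple $(u,\zeta_1,U^\top\zeta_2)$ is jointly Gaussian and independent of $U$. Gaussian conditioning gives
$$\mu=\mathbb E[u\mid\zeta_1],\qquad\mu+w=\mathbb E[u\mid\zeta_1,U^\top\zeta_2],$$
with conditional covariances $\nu_1I$ and $\nu_2I$. This proves the decomposition.

Put $\mu$, the residuals and the observations of $\tau$ into the seed. Then $\zeta_1$ is known, and $\zeta_2=U\mu+Uw/(\nu_2\iota_2)$ costs one product. This reconstructs $\mathbf z$. By Lemma 7, each query costs one more product. ∎

### C.3 Lower Bound

Let $(\hat\theta_1,\hat\vartheta)$ be the output of an algorithm with $k$ queries. Let $\hat u$ be the projection of $\hat\vartheta/\varepsilon$ onto the ball $B=\{|u|^2\le rn\}$. Apply Lemma 9, and Lemma 8 with $q=\min\{k+1,m\}$ and $w$ rescaled.

The transcript determines $\hat u-\mu-Pw$. The vector $(I-P)w$ has conditional mean zero, and $\rho$ is independent of both. Hence, in the linear model,
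$$\mathbb E|\hat u-u|^2\ge\mathbb E|\rho|^2+\mathbb E|(I-P)w|^2=m\nu_2+(m-q)(\nu_1-\nu_2). \tag{12}$$

Take $\nu=r^{1/4}$. Outside $B$ we have $|\hat u-u|\le2|u|$, so
$$\mathbb E\big[|\hat u-u|^2\mathbf 1_{u\notin B}\big]\le\frac{4\,\mathbb E|u|^4}{rn}=\frac{4\nu^2m(m+2)}{rn}\le\frac{4n}{\sqrt r}. \tag{13}$$

Define $\beta_M(U)=\frac1n\mathbb E\big[|\hat u-u|^2\mathbf 1_{u\in B}\mid U\big]$, which lies in $[0,4r]$. For large $M$, the two models agree for all $u\in B$ and all $U$. By Lemma 7(i), these $u$ correspond to parameters admitted in the definition of $R$, and
$$\|D(\hat\theta-\theta)\|\ge|\hat\vartheta-\varepsilon u|\ge\varepsilon|\hat u-u| .$$
So $\beta_M(U)$ is at most the maximal risk of the algorithm on $f^U$. By the reverse Fatou lemma,
$$\sup_U\limsup_{M\to\infty}\beta_M(U)\ge\limsup_{M\to\infty}\mathbb E\beta_M(U).$$
Together with (12) and (13), this gives
$$R(n,k,r)\ge\frac{n-1}n\,\bar\nu_2+\frac{\max\{0,n-k-2\}}n\,(\bar\nu_1-\bar\nu_2)-\frac4{\sqrt r},$$
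where $\bar\nu_1=(r^{-1/4}+\|g_1\|^2)^{-1}$ and $\bar\nu_2=(r^{-1/4}+1)^{-1}$.

Set $k=k_n$ and let $n\to\infty$, then $r\to\infty$. The right-hand side tends to $\alpha+(1-\alpha)/\|g_1\|^2$. By Lemma 6, $\|g_1\|^2$ can be taken arbitrarily close to $1-s^2$. With Supplement C.1, this proves Theorem 3. ∎

## D Proof of Theorem 4

We use the setting of Supplement C.2. By Lemma 6, we can choose a profile, a large $\nu$ and a number $\alpha'$ such that
$$\lim_{M\to\infty}\Big(1-\frac{\nu_2}{\nu_1}\Big)=\frac{\|g_2\|^2}{1+1/\nu}>\alpha'>\alpha .$$
Consider the event
$$\mathcal E=\big\{(U,\mathbf z,u'):\ \langle u'-\mu,w\rangle^2>\alpha'\,|u'-\mu|^2\,|w|^2\big\}.$$
We first work in the linear model. The following limits are for $n\to\infty$, uniformly in large $M$.

**The true parameter lies in $\mathcal E$.** For $u'=u$, Lemma 9 gives $u-\mu=w+\rho$. By the law of large numbers,
$$\frac{\langle w+\rho,w\rangle^2}{|w+\rho|^2|w|^2}-\Big(1-\frac{\nu_2}{\nu_1}\Big)\to0\quad\text{in probability}.$$
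So the probability of $\mathcal E$ tends to one.

**The output does not.** Let $u'=\hat\vartheta/\varepsilon$, and apply Lemmas 8 and 9 with $q=\lfloor\alpha n\rfloor+1$, which is less than $m$ for large $n$. If $u'=\mu$, then $\mathcal E$ fails. Otherwise the unit vector $e=(u'-\mu)/|u'-\mu|$ is determined by the transcript, and
$$|\langle e,w\rangle|\le|Pw|+|\langle e,(I-P)w\rangle| .$$
By conditional rotation invariance, the last term has second moment at most
$$\frac{\mathbb E|(I-P)w|^2}{m-q}=\nu_1-\nu_2 .$$
Also $|Pw|^2/(m(\nu_1-\nu_2))\to\alpha$ and $|w|^2/(m(\nu_1-\nu_2))\to1$ in probability. So the probability of $\mathcal E$ tends to zero.

**Conclusion.** For fixed $n$, the true and the linear model can be coupled to agree unless $|\varepsilon u|>\delta_0$. The probability of this exception vanishes as $M\to\infty$. Hence, in the true model, the total variation distance between the laws of $(U,\mathbf z,\theta)$ and $(U,\mathbf z,\hat\theta)$ tends to one in the stated order of limits.

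These two laws have the same $(U,\mathbf z)$-marginal. Their distance therefore equals the expected distance between the conditional laws given $(U,\mathbf z)$, which are the posterior and the law of the output on $f^U$. The supremum over $U$ is at least the average, and the theorem follows. ∎
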